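\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\med}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Thermodynamic Limit of Minimax Free Energies and of Short Path Energy Barriers in Mean Field Ising Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the existence of the infinite volume limit for quantities that involve a worst case choice of configurations. For spins with finitely many values and Gaussian mean field interactions of bounded order, every free energy per site built from a fixed number of nested maxima, minima and thermal sums, at temperatures of either sign, converges almost surely. No convexity is assumed. We then study the highest energy barrier between two configurations, where the number of variables grows with the size $N$. For the Sherrington-Kirkpatrick model and the even $p$-spin models, we consider paths of at most $\ell_N$ spin flips, with $N\ll\ell_N\ll N^{3/2}/\sqrt{\ln N}$. The barrier per site converges almost surely, to a constant that does not depend on $\ell_N$. Paths of unrestricted length are not covered.
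\end{abstract}

\section{Introduction}

Our aim is to control the infinite volume limit for properties of a spin glass landscape which are not determined by its equilibrium free energy. Two examples are the value $\min_x\max_yH(x,y)$ of a game played on a random Hamiltonian, and the depth of the deepest trap.

Guerra and Toninelli \cite{GT} proved the convergence of the free energy by interpolating between a system and two independent subsystems. Their convexity assumption has recently been removed \cite{CIM,Ho,CHI,CCM}. The works \cite{Ho,CCM} follow \cite{AL} in exploiting the convexity of $\ln Z$ as a function of the couplings. This is lost as soon as a minimum and a maximum are nested, and the interpolation then produces remainders of opposite signs. Minimax spin glasses were introduced by Varga \cite{V}, and have been studied by a nonrigorous method with a negative number of replicas \cite{V,IH}. For barriers and relaxation times one knows bounds of exponential order, see for example \cite{BJ,S}.

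We obtain two results. Theorem \ref{main} gives the limit of every nested free energy of fixed depth, for finitely valued spins and Gaussian interactions of bounded order. Theorem \ref{barrier} gives the limit of the highest barrier for even $p$, along paths whose length is much larger than $N$ and much smaller than $N^{3/2}/\sqrt{\ln N}$. We were not able to remove the upper restriction, so we do not prove the convergence of the relaxation time exponent.

The main idea is to look at the couplings from the point of view of a chosen configuration. Their conditional law has a local part, which can be read by computing local fields repeatedly, and a hidden part. We show that the hidden part cannot lower an ordinary free energy. If it raises one, we add the responsible configurations to the description, and an entropy bound forces this procedure to stop. What remains is a Gaussian planted model, for which the interpolation of \cite{GT} is asymptotically an equality.

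Several ingredients are borrowed. The stopping argument is modelled on the closure argument of Shelah and Spencer \cite{SS}. Conditioning on iterated fields is due to Bolthausen \cite{Bo}, our profiles are those of \cite{BS}, and our entropy is analogous to Bowen's invariant \cite{Bw}. Balanced blocks were used by Ho \cite{Ho}. Side observations are a standard way to concentrate overlaps \cite{BM}, and the passage from weakly to strongly correlated noises follows Chatterjee \cite{C}.

Section 2 contains the definitions. In Section 3 we prove the convergence of nested free energies. Section 4 treats barriers and non-Gaussian couplings, and Section 5 lists what remains open.

\section{The structure of the models}

Fix $p\ge2$. The noise is a tensor $G\in(\R^N)^{\otimes p}$, and $\gamma$ is the standard Gaussian measure on this space. We write
$$G[x_1,\dots,x_p]=N^{-(p-1)/2}\,G\cdot(x_1\otimes\dots\otimes x_p).$$
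The Hamiltonian of the $p$-spin model, for $\sigma\in\{-1,1\}^N$, is
\begin{equation}\label{H}
H(\sigma)=-\tfrac1{\sqrt2}\,G[\sigma,\dots,\sigma]-h\sum_i\sigma_i ,
\end{equation}
and $p=2$ gives the Sherrington-Kirkpatrick model. It differs from the Hamiltonian of \cite{GT} by the terms with repeated indices, which are $o(N)$ uniformly in $\sigma$.

Let $|\cdot|$ be the Euclidean norm. Let $\|G\|$ and $\|G\|_*$ be the maxima of $N^{-1}|G[x_1,\dots,x_p]|$ over $x_s\in[-1,1]^N$ and over $|x_s|^2\le N$, respectively. Then $\|G\|\le\|G\|_*\le|G|/\sqrt N$. A net argument gives $\gamma(\|G\|_*>R)\le e^{-cR^2N}$ for large $R$.

A \emph{configuration} is an element $Y\in A^N$, where $A$ is a finite alphabet. Let $1_a$ be the indicator of $\{i:Y_i=a\}$, let $\pi_a$ be the frequency of $a$, and put $\mathsf h(Y)=-\sum_a\pi_a\ln\pi_a$. If $W_i$ is a fixed function of $Y_i$, we say that $Y$ \emph{refines} $W$, and that $W$ is a \emph{coarsening} of $Y$. The vector $v_i=v_i(G,Y)$ of \emph{local fields} at site $i$ has components
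$$v_i(s,a_1,\dots,a_{p-1})=G[1_{a_1},\dots,e_i,\dots,1_{a_{p-1}}],$$
with the coordinate vector $e_i$ in position $s$. The \emph{profile} of $Y$ is the empirical law of the pairs $(Y_i,v_i)$.

The \emph{nested free energies} $\Psi(G,Y)$ are generated by finitely many applications of the following rules, whose data do not depend on $N$.
\begin{itemize}
\item[(i)] $\Psi=\sum_i\phi(Y_i,v_i)$, with $\phi$ Lipschitz in $v$.
\item[(ii)] $\Psi=Nf(\Psi_1/N,\dots,\Psi_k/N)$, with $f$ Lipschitz.
\item[(iii)] $\Psi(G,Y)=m^{-1}\ln\sum_{x\in\mathcal B^N}\exp\big(m\Psi'(G,(Y,x))\big)$, with $\mathcal B$ finite and $m\neq0$. The values $m=\pm\infty$ stand for the maximum and the minimum.
\end{itemize}
Rule (i) includes energies and overlaps. Finitely many independent interactions, of different orders, are obtained from one tensor of higher order: one argument is frozen to the indicator of one of several fixed classes of sites, and other arguments to the constant vector. Mixed and multi-species models are therefore included, as are the games of \cite{V}.

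By induction, every $\Psi$ is invariant under simultaneous permutations of the sites in $G$ and $Y$, and
\begin{equation}\label{lip}
|\Psi(G,Y)-\Psi(G',Y)|\le LN\|G-G'\|.
\end{equation}
Moreover, modifying $Y$ at $\delta N$ sites, or deleting $\delta N$ sites, changes $\Psi$ by at most
\begin{equation}\label{ham}
C(1+\|G\|_*)\sqrt\delta\,N .
\end{equation}

We also need some projections. For a configuration $Z$, let $P$ be the projection of $\R^N$ that averages over each class of $Z$. Put $\Pi^0=P^{\otimes p}$, and obtain $\Pi^s$ by replacing the $s$-th factor with the identity. Then $\Pi_Z=\sum_{s=1}^p\Pi^s-(p-1)\Pi^0$ is the orthogonal projection on the span of the tensors which define the fields. Let $\bar v=\mathsf FG$ be the fields divided by $(\pi_{a_1}\cdots\pi_{a_{p-1}})^{1/2}$. Then $\mathsf F^T\mathsf F=\sum_{s=1}^p\Pi^s$, and with $\mathsf R=(I-\frac{p-1}p\Pi^0)\mathsf F^T$ we have
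\begin{equation}\label{R}
\Pi_ZG=\mathsf R\bar v,\qquad|\mathsf Ru|\le\sqrt p\,|u|,\qquad\|\mathsf Ru\|\le\frac{2\sqrt p}N\sum_i|u_i| .
\end{equation}
The last bound follows from Bessel's inequality. The constants do not depend on the alphabet.

Finally, for a random pair $(G,W)$, we denote by $K(G|W)$ the relative entropy with respect to $\gamma$ of the law of $G$ given $W$, averaged over $W$.

\section{Control of the infinite volume limit}

The ratios of consecutive elements of $\cN=\{2^a3^b:a\ge b\ge0\}$ tend to $1$. By (\ref{ham}), it is enough to consider sizes in $\cN$.

\subsection{Interpolation for planted models}

Let $X$ be uniform among the configurations with prescribed positive dyadic frequencies, and let $Z,W$ be coarsenings of $X$. Fix $\lambda>0$ and a vector valued function $w$ on the alphabet. In the \emph{planted model}, the law of $G$ given $X$ is proportional to $e^U\gamma$, where
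\begin{equation}\label{planted}
U=\sum_i\Big(w(X_i)\cdot\bar v_i-\frac\lambda2|\bar v_i|^2\Big),\qquad\bar v_i=\bar v_i(G,Z).
\end{equation}

\begin{lemma}\label{interp}
In the planted model, $f_N=K(G|W)/N$ converges along $\cN$.
\end{lemma}

\begin{proof}
We show that $|f_{kn}-f_n|\le Cn^{-c}$ for $k=2,3$. Comparing $f_N$ and $f_{N'}$ with $f_{NN'}$ then gives the Cauchy property.

Divide $N=kn$ sites into $k$ equal blocks. Call a configuration balanced if it has the same frequencies in every block. Fix a balanced $W$, and restrict $X$ to its balanced refinements. This multiplies the density of $G$ by at most $N^C$. It leaves unchanged the mean of the logarithm of the unrestricted density, which is invariant under the permutations fixing $W$. Hence $K(G|W)$ changes by $O(\ln N)$.

Now replace $\gamma$ with the product Gaussian measure $\gamma_t$ in which the entry $e=(i_1,\dots,i_p)$ has variance
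$$\kappa_e(t)=t+(1-t)k^{p-1}\,1\{i_1,\dots,i_p\text{ lie in one block}\}.$$
At $t=1$ we have the large system, and at $t=0$ we have $k$ independent systems of size $n$. Let $\zeta_i$ consist of $\bar v_i$ and the indicators of the value of $X_i$. We add the observation $y=\tau\zeta+\beta_\tau$, where $\beta$ is an independent Brownian motion and $\tau\le1$. Put
$$\tilde U=U+y\cdot\zeta-\tfrac\tau2|\zeta|^2,\qquad\cZ=\mathrm{Av}_X\,e^{\tilde U},\qquad F(t,\tau)=E\ln\cZ-\ln\int e^Ud\gamma_t,$$
where $E$ refers to the planted law. Then $F(0,0)=Nf_n$ and $F(1,0)=Nf_N+O(\ln N)$.

The Gibbs state $\med\cdot$ of $\cZ$ is the conditional law of $X$ given $(G,y)$. So a replica, jointly with $(G,y)$, has the planted law. Given $X$, the pair $(G,y)$ is Gaussian, with bounded covariance operator and mean of norm $O(\sqrt N)$, and all values of $X$ are equivalent by symmetry. Thus all moments of $|\zeta|^2/N$ are bounded, and the Poincar\'e inequality gives $\mathrm{Var}\ln\cZ\le CN$. Also $\partial_\tau F=\frac12E|\med\zeta|^2\le CN$.

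Gaussian integration by parts gives
\begin{equation}\label{dt}
\partial_tF=\mathrm{Cov}(\omega,\ln\cZ)+\frac12E\Big\langle\sum_e\dot\kappa_e\,\partial_e\tilde U(X^1)\,\partial_e\tilde U(X^2)\Big\rangle ,
\end{equation}
where $\omega=\frac12\sum_e\dot\kappa_e(\partial_e^2\tilde U+(\partial_e\tilde U)^2)$ is evaluated at the planted $X$. We have $\nabla\tilde U=\mathsf F^Tr$, where $r_i$ is $w(X_i)-\lambda\bar v_i$ plus the field components of $y_i-\tau\zeta_i$. So $\nabla\tilde U$ is a fixed linear combination of tensors $N^{-(p-1)/2}g_1\otimes\dots\otimes g_p$, in which one factor is a component of $r$ and the others are indicators. Two such tensors, paired by $\dot\kappa$, give
\begin{equation}\label{pair}
N\Big(\prod_{s}\rho_s-\frac1k\sum_b\prod_s\rho_{s,b}\Big),
\end{equation}
where $\rho_{s,b}$ is the overlap of the $s$-th factors in block $b$, and $\rho_s$ is its average over $b$.

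In $\omega$, the second derivatives contribute a constant, and overlaps of two indicators do not depend on $b$. Hence (\ref{pair}) either vanishes or is $N$ times a bilinear form in the differences between block averages of $r1_a$. These differences are Gaussian with variance $O(1/N)$, and they are centered by the symmetry between blocks. Thus $\mathrm{Var}\,\omega\le C$, and the first term of (\ref{dt}) is $O(\sqrt N)$.

For the second term, let $Q_b=n^{-1}\sum_{i\in b}\zeta^1_i\otimes\zeta^2_i$ and $\varphi(\tau)=E|\med\zeta|^2/N$. The function $\varphi$ is bounded, and $N\varphi'$ is the mean squared Hilbert-Schmidt norm of the Gibbs covariance of $\zeta$. Therefore
$$E\med{|Q_b-\med{Q_b}|^2}\le C\big(\varphi'/N+\sqrt{\varphi'/N}\big).$$
To control $\med{Q_b}$, fix a unit vector $a$. Continue the observation for a time $\Delta$, but only in the coordinates $(a\cdot\zeta_i)_{i\in b}$, and let $\mu_s$ be their conditional mean at time $s\le\Delta$. By It\^o's formula, $\ln\cZ$ increases by $\frac12\int_0^\Delta|\mu_s|^2ds$ plus a martingale of variance $O(N)$. Both the old and the new $\ln\cZ$ have variance $O(N)$. Since the observation is partial, $E|\mu_s-\mu_0|^2\le N(\varphi(\tau+\Delta)-\varphi(\tau))$. As $|\mu_0|^2=n\,a\cdot\med{Q_b}a$, polarization gives
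$$E|\med{Q_b}-E\med{Q_b}|\le\frac C{\Delta\sqrt N}+C\sqrt{\varphi(\tau+\Delta)-\varphi(\tau)} .$$
By symmetry, $E\med{Q_b}$ does not depend on $b$. Take $\Delta=N^{-1/4}$ and average over $\tau\in[0,N^{-1/8}]$. Then $E\med{|Q_b-Q_{b'}|}\le CN^{-c}$ on average. The part $y-\tau\zeta$ of $r$ has mean squared norm $O(\tau N)$. By (\ref{pair}) and H\"older's inequality, the average of $|\partial_tF|$ is $O(N^{1-c})$, uniformly in $t$, for some $c>0$. Integrating in $t$ proves the claim.
\end{proof}

\subsection{Ensembles and their types}

Fix a non-principal ultrafilter $\cU$ on $\cN$. Unless otherwise stated, $\lim_N$ and $o(\cdot)$ now refer to $\cU$. We have to show that the limits do not depend on $\cU$.

An \emph{ensemble} $\cE$ is a sequence of permutation invariant Borel sets $\cE_N$ of pairs $(G,Y)$ with three properties. The norm $\|G\|_*$ is uniformly bounded on them, the frequencies of $Y$ converge uniformly to positive limits, and the \emph{size}
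$$|\cE|=\lim_NN^{-1}\ln(\gamma\otimes\text{counting})(\cE_N)$$
is finite. The bound on the norm can always be imposed without changing the size. Letters of vanishing frequency are tacitly replaced by other letters, which changes log-cardinalities and free energies by $o(N)$. We write $E_\cE$ for the mean under the normalized measure on $\cE_N$. Under this measure, $\lim_NK(G|Y)/N=\mathsf h(Y)-|\cE|$.

A \emph{subensemble} is an ensemble contained in $\cE$ and of the same size. By the pigeonhole principle and a diagonal choice, countably many bounded invariant functions converge uniformly on some subensemble.

An ensemble $\cF$ of pairs $(G,X)$, with $X$ refining $Y$, \emph{extends} $\cE$ with \emph{multiplicity} $u=|\cF|-|\cE|$ if it projects into $\cE$ and no point has more than $e^{Nu+o(N)}$ preimages. This relation is transitive, and subensembles of $\cF$ project onto subensembles of $\cE$. Given a chain of coarsenings, every ensemble has a subensemble whose successive projections have fibers of constant exponential order. Each of these projections then extends the next one.

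The \emph{local vectors} of $(G,Y)$ are defined recursively. The indicators $1_a$ are local. So is every vector obtained by applying a bounded Lipschitz function, site by site, to finitely many local vectors and to fields $i\mapsto G[w^1,\dots,e_i,\dots,w^{p-1}]$ of local vectors. An ensemble has \emph{type} $\theta$ if the average of each local vector $w$ converges uniformly to $\theta(w)$. By separability, every ensemble has a subensemble with a type. A type induces a type for every coarsening.

Let $\Sigma(\theta)$ be the supremum of the sizes of the ensembles of type $\theta$. It is attained, by a diagonal choice. The \emph{defect} of an ensemble of type $\theta$ is
$$D(\cE)=\Sigma(\theta)-|\cE|\ge0,$$
and $\cE$ is \emph{maximal} if $D(\cE)=0$.

\begin{lemma}\label{tower}
For each type $\theta$ there are refinements $Y_0=Y$ and $Y_{j+1,i}=\chi_j(Y_{j,i},v_i(G,Y_j))$, with finite alphabets, and probability measures $\nu_j$ giving positive mass to every letter, with the following properties. For some functions $\hat v_j$,
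\begin{equation}\label{mesh}
\int|\bar v-\hat v_j(\chi_j(a,v))|^2\,d\nu_j(a,v)\le4^{-j}.
\end{equation}
Moreover, for any sequence $(G,Y)$ with $\|G\|_*$ bounded, the following are equivalent:
\begin{itemize}
\item[(a)] the sequence has type $\theta$;
\item[(b)] for every $j$, the profile of $Y_j$ tends to $\nu_j$;
\item[(c)] for every $j$, some refinement $\tilde Y_j$ of $Y$ has profile tending to $\nu_j$.
\end{itemize}
For each fixed $j$, a refinement as in (c) agrees with $Y_j$ outside $o(N)$ sites.
\end{lemma}

\begin{proof}
We measure distances by $|\cdot|/\sqrt N$. Since $\|G\|_*$ is bounded, fields are Lipschitz functions of their bounded arguments.

Suppose that the indicators of $Y_j$ can be approximated by local vectors, the same ones for all sequences of type $\theta$. Then the profile of $Y_j$ has a limit $\nu_j$ determined by $\theta$, and $\nu_j$ has a finite second moment. For each letter, partition the space of fields into finitely many continuity sets of positive mass, so that (\ref{mesh}) holds. Let $\chi_j$ record the letter and the cell. The indicators of $Y_{j+1}$ can again be approximated by local vectors. This gives the construction, and (a) implies (b).

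Under (b), induction on the definition and (\ref{mesh}) show that each local vector is approximated by a fixed function of $Y_j$, for large $j$. This gives (a).

Finally, let $\tilde Y_j$ be as in (c), with coarsenings $\tilde Y_l$ for $l\le j$. Under $\nu_j$, the letter at level $l+1$ is given by the almost everywhere continuous map $\chi_l$. So $\tilde Y_{l+1}$ obeys this rule outside $o(N)$ sites. Induction on $l$ gives the last assertion, and hence (b).
\end{proof}

We will use the following consequence. If permutation invariant laws satisfy (c) in probability, and $K(G|Y)=O(N)$, then an ensemble of type $\theta$ exists and
\begin{equation}\label{lsc}
\lim_NK(G|Y)/N\ge\mathsf h(Y)-\Sigma(\theta).
\end{equation}
Indeed, an event whose probability tends to $1$ has measure at least $\exp(N\mathsf h(Y)-K(G|Y)-o(N))$.

Next we couple an ensemble $\cE$ of type $\theta$ with a standard Gaussian tensor $B$. Put $\Pi_j=\Pi_{Y_j}$ and $\Pi_{-1}=0$. Given $Y$, reveal in order the increments $(\Pi_j-\Pi_{j-1})G$ for $j\le N$, and then the rest of $G$. Each subspace is determined by the preceding increments. Under $\gamma$, the increments would be conditionally standard Gaussian. Let $k_j$ be their mean conditional relative entropies, which add up to $K(G|Y)$.

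Send each increment to a standard Gaussian by the optimal transport map of its conditional law, and let $B$ be the sum of the images. The maps are unique, so this construction commutes with permutations. Talagrand's inequality \cite{T} says that the squared Wasserstein distance from $\gamma$ is at most twice the relative entropy. It gives
\begin{equation}\label{tal}
E|(\Pi_j-\Pi_{j-1})(G-B)|^2\le2k_j .
\end{equation}
Given $(Y,\Pi_jG)$, the tensor $\Pi_jB$ is fixed and $\Pi_j^\perp B$ is standard Gaussian on its subspace.

Put $G_j=\Pi_jG+\Pi_j^\perp B$. Then $K(G_j|Y)=k_0+\dots+k_j$, and $Y_0,\dots,Y_j$ have the same profiles for $G_j$ as for $G$. Applying (\ref{lsc}) with $j\to\infty$ slowly, we find
\begin{equation}\label{near}
\lim_j\lim_NN^{-1}E|G-G_j|^2\le2D(\cE).
\end{equation}
By (\ref{R}) and (\ref{mesh}), the tensor $M_j=\mathsf R\,\hat v_j(Y_{j+1})$, which is a function of $Y_{j+1}$ alone, satisfies
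\begin{equation}\label{step}
\lim_NE\|\Pi_jG-M_j\|\le C2^{-j}.
\end{equation}

We define the \emph{reference model} $(\hat G_j,\hat Y)$ as follows. Take a uniform configuration $X$ with dyadic frequencies within $\delta_j$ of the limiting frequencies of $Y_{j+1}$. Let $Z$ and $\hat Y$ be its coarsenings at levels $j$ and $0$. Put $\hat G_j=M_j(X)+\Pi_Z^\perp B'$, with $B'$ an independent standard Gaussian.

We can couple $X$ with $Y_{j+1}$ so that they differ at $C_j\delta_jN$ sites at most. Then $M_j$, and $\Pi_j$ in Hilbert-Schmidt norm, change by at most $C_j\sqrt{\delta_jN}$. We choose $\delta_j$, depending only on $\theta$, so small that these errors and the entropy per site of the modification vanish as $j\to\infty$. Thus $\lim_j\lim_NE\|G_j-\hat G_j\|=0$. By (\ref{lip}), (\ref{ham}) and (\ref{near}), the limit
$$V(\Psi,\theta)=\lim_j\lim_NN^{-1}E\Psi(\hat G_j,\hat Y)=\lim_j\lim_NN^{-1}E\Psi(G_j,Y)$$
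exists, as one sees on a maximal ensemble, and
\begin{equation}\label{stab}
\big|\lim_NN^{-1}E_\cE\Psi-V(\Psi,\theta)\big|\le L\sqrt{2D(\cE)} .
\end{equation}

\begin{lemma}\label{size}
A type which occurs for one ultrafilter occurs for all of them. For every coarsening $W$ there is a number $\Sigma(W;\theta)$, independent of $\cU$, which equals $|\cE'|$ whenever a maximal ensemble of type $\theta$ extends an ensemble $\cE'$ of pairs $(G,W)$. In particular $\Sigma(\theta)$ is independent of $\cU$.
\end{lemma}

\begin{proof}
Let $\cE$ be maximal. We first show that, at each level $j$, the numbers $|v_i|^2$ are uniformly integrable. If not, on some subensemble a set $S$ of $o(N)$ sites has $\sum_S|v_i|^2\ge\delta N$. Obtain $G^\circ$ by setting to zero the entries of $G$ which meet $S$. By Lemma \ref{tower}, $(G^\circ,Y)$ has type $\theta$, and $Y_j(G^\circ)$ agrees with $Y_j(G)$ outside $o(N)$ sites. So the fields of $G$ on $S$, computed with $Y_j(G^\circ)$, have squared norm at least $\delta N/2$.

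Under $\gamma$, given $G^\circ$, these fields form a centered Gaussian vector of dimension $o(N)$ and bounded covariance. The event thus has conditional probability at most $e^{-c\delta N}$. On the other hand, with probability at least $1/2$, a completion of $G^\circ$ has bounded norm, and hence type $\theta$. Summing over the $e^{o(N)}$ sets $S$, we get $|\cE|\le\Sigma(\theta)-c\delta$, a contradiction.

It now follows from (\ref{R}), (\ref{mesh}) and (\ref{near}) that
\begin{equation}\label{w2}
\lim_j\lim_NN^{-1}E|G-\hat G_j|^2=0 .
\end{equation}
Write $G^\epsilon=\sqrt{1-\epsilon}\,G+\sqrt\epsilon\,B''$, with a fresh Gaussian $B''$. We use two standard facts about the relative entropy $K$ and the Fisher information $I$ with respect to $\gamma$ \cite{Vi,BGL}:
$$K(\mu)\le K(\mu')+W_2(\mu,\mu')\sqrt{I(\mu)},\qquad I(\mu^\epsilon)\le C_\epsilon W_2(\mu,\gamma)^2 .$$
Here $W_2$ is the Wasserstein distance, and $C_\epsilon$ does not depend on the dimension. Apply them conditionally on $W$ and on its counterpart $\hat W$ in the reference model. By the choice of $\delta_j$, the extra conditioning costs a vanishing entropy per site. From (\ref{w2}) we get
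\begin{equation}\label{KK}
\lim_NK(G^\epsilon|W)/N=\lim_j\lim_NK(\hat G_j^\epsilon|\hat W)/N .
\end{equation}

Given $X$, the tensor $\hat G_j^\epsilon$ is Gaussian, with mean $\sqrt{1-\epsilon}\,M_j$ and covariance $I-(1-\epsilon)\Pi_Z$. Both $\Pi^0$ and $\mathsf F^T\mathsf F$ preserve the class of tensors $\mathsf F^Tw(X)$ with $w$ independent of $N$. Hence the model (\ref{planted}), with $1+\lambda=1/\epsilon$ and a suitable $w$, has the same mean. Its covariance differs only on the range of $\Pi^0$, whose dimension is bounded. The two laws are at distance $O(1)$ and have Fisher information $O(N)$, so their entropies differ by $O(\sqrt N)$. By Lemma \ref{interp}, the right side of (\ref{KK}) does not depend on $\cU$.

The difference $K(G|Y)-K(G|W)$ is the mutual information of $G$ and $Y$ given $W$, which decreases under noise. Therefore
$$0\le K(G|W)-K(G^\epsilon|W)\le K(G|Y)-K(G^\epsilon|Y).$$
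After division by $N$, the last expression vanishes as $\epsilon\to0$, by (\ref{lsc}) and maximality. So $\lim_NK(G|W)/N$ depends only on $\theta$. The density of $(G,W)$ is supported on $\cE'$ and bounded by $e^{-N|\cE'|+o(N)}$, so this limit equals $\mathsf h(W)-|\cE'|$.

Finally, the fields of $Z$ for $\hat G_j^\epsilon$ are a fixed function of $X_i$ plus Gaussian noise, so its profile converges along all of $\cN$. By (\ref{w2}), the limiting profile at each level $l$ tends to $\nu_l$ as $j\to\infty$ and $\epsilon\to0$. A diagonal choice and (\ref{lsc}) show that $\theta$ occurs for any ultrafilter.
\end{proof}

\subsection{Hidden structure cannot lower a free energy}

Let $W$ be a coarsening of $Y$, and let $0<\mu\le1$. Consider
\begin{equation}\label{Phi}
\Phi(G,W)=\ln\sum_{W'}\Big(\sum_Xe^{U(G,X)}\Big)^\mu ,
\end{equation}
where $W'$ runs over the refinements of $W$, and $X$ over those of $W'$, with given alphabets. Here $U/N$ is a polynomial in finitely many averages $N^{-1}\sum_i\phi(X_i,v_i(G,X))$, and each $\phi$ is smooth and bounded, with bounded derivatives.

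\begin{lemma}\label{min}
Every ensemble $\cE$ of type $\theta$, whatever its defect, satisfies $\lim_NN^{-1}E_\cE\Phi\ge V(\Phi,\theta)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is convex in the numbers $U(G,X)$. Its gradient is $\mu$ times a probability measure $\med\cdot$ on $X$. Call \emph{features} the finitely many bounded vectors $\zeta^\alpha$ given by the indicators of $X$ and by the components of $\nabla_v\phi(X_i,v_i)$. We write $\xi$ for any tensor product of $p-1$ features, divided by $N^{(p-1)/2}$. The constants below do not depend on $j$ or $l$.

Fix $\delta>0$, and choose $l$ with $2\sum_{j>l}\lim_Nk_j/N\le\delta$. Let $P_j$ be the averaging projection of $Y_j$. With the Gibbs measure taken at $G_l$, put
$$\Delta_j=\lim_NN^{-1}\sum_\alpha E\med{|(P_{j+1}-P_j)\zeta^\alpha|^2}.$$
By orthogonality $\sum_j\Delta_j\le C$, so $\Delta_j\to0$.

Let $j\ge l$, and condition on $Y_{j+1}$. Then $G_l=T+B^\perp$, where $T=\Pi_jG_l$ is independent of the standard Gaussian $B^\perp=\Pi_j^\perp B$. The law of $T$ is invariant under the permutations fixing $Y_{j+1}$. Take two copies of this system, with independent $T$'s and with Gaussian parts of correlation $t$, and one Gibbs sample from each. Define
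$$q(t)=\sum_{\alpha,\beta}E\big\langle\big(N^{-1}\zeta^\alpha\cdot(I-P_j)\zeta'^\beta\big)^2\big\rangle ,$$
and define $\tilde q(t)$ in the same way with $P_{j+1}$. Each of the two is at most twice the other, plus $C\Delta_j+o(1)$. Put $\xi^\perp=\xi-P_j^{\otimes(p-1)}\xi$. Since $\xi^\perp\cdot\xi'^\perp$ is a difference of two products of overlaps,
\begin{equation}\label{xi}
E\med{(\xi^\perp\cdot\xi'^\perp)^2}\le Cq(t).
\end{equation}

We claim that, for every $t<1$,
\begin{equation}\label{chaos}
\lim_j\lim_Nq(t)=0 .
\end{equation}
Take a uniform site $i$, and a uniform site $i'$ in the same class of $Y_{j+1}$. The overlap in $\tilde q$ is half the mean of $(\zeta^\alpha_i-\zeta^\alpha_{i'})(\zeta'^\beta_i-\zeta'^\beta_{i'})$. Let $\varsigma$ be the transposition of $i$ and $i'$, put $S=\frac12(I-P_{j+1})(I+\varsigma)$, and define
$$g^\alpha(B^\perp)=E_T\big\langle(\zeta_i^\alpha-\zeta_{i'}^\alpha)\,N^{-1/2}S\zeta^\alpha\big\rangle .$$
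Let $\mathcal Q_t(g)$ be the mean scalar product of the values of $g$ at two Gaussians of correlation $t$. This is a nonnegative quadratic form, and $\tilde q(t)\le C\sum_\alpha E\,\mathcal Q_t(g^\alpha)+o(1)$.

The function $g^\alpha$ is odd under $\varsigma$. So every term of its Hermite expansion involves a coordinate of the $(-1)$-eigenspace of $\varsigma$. If $\nabla_-$ is the gradient along this eigenspace, inside the range of $\Pi_j^\perp$, it follows that
$$\mathcal Q_t(g^\alpha)\le t\,\mathcal Q_t(\nabla_-g^\alpha).$$
There are three contributions to $\nabla_-g^\alpha$. Put $d=e_i-e_{i'}$.

First, the logarithmic gradient of a Gibbs weight is a bounded combination of $\nabla U$ at the sample, its mean given $W'$, and its full mean. Also, $\nabla U$ is a bounded combination of products of $p$ features, divided by $N^{(p-1)/2}$. Up to an error of norm $O(N^{-1/2})$, the odd part of such a product is a bounded combination of tensors $d\otimes\xi$, with $d$ in any position. Since $P_jd=0$, we have $\Pi_j^\perp(d\otimes\xi)=d\otimes\xi^\perp$.

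Second, $\nabla\zeta^\alpha_n$ is a bounded combination of tensors $e_n\otimes\xi$. So $\nabla_-(\zeta_i^\alpha-\zeta_{i'}^\alpha)$ has the same form as the first contribution.

Third, the odd part of $e_n\otimes\xi$ has squared norm $O(1/N)$ for $n\ne i,i'$. So $\nabla_-(N^{-1/2}S\zeta^\alpha)$ has norm $O(N^{-1/2})$.

Up to a vanishing error, $\nabla_-g^\alpha$ is thus a finite sum of terms
$$E_T\big\langle c\ d\otimes\xi^\perp(X^2)\otimes N^{-1/2}S\zeta^\alpha(X^1)\big\rangle,$$
where $c$ is bounded and each of $X^1,X^2$ has the Gibbs law. By the Cauchy-Schwarz inequality and (\ref{xi}), $E\,\mathcal Q_t(\nabla_-g^\alpha)\le C(q(t)+\tilde q(t))+o(1)$. We conclude that
$$q(t)\le C_0\,t\,q(t)+C\Delta_j+o(1),$$
where we may take $C_0\ge1$. This proves (\ref{chaos}) for $t\le t_0=1/(2C_0)$. By the Hermite expansion, $q$ is a power series with nonnegative coefficients, and $q(1)\le C$. H\"older's inequality gives $q(t_0^a)\le q(t_0)^aq(1)^{1-a}$ for $0<a<1$, and (\ref{chaos}) follows.

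Now put $\Theta=\Pi_j^\perp(G-B)$, so that $E|\Theta|^2\le CN$ by (\ref{tal}). Let
$$G'=T'+\sqrt t\,B^\perp+\sqrt{1-t}\,\Pi_j^\perp B'',$$
where $T'$ is a fresh copy of $T$ given $Y_{j+1}$, and $B''$ is a fresh Gaussian. Then $(G',Y)$ has the law of $(G_l,Y)$. By (\ref{tal}) and (\ref{step}), both $\Pi_jG$ and $T'$ are close to $M_j$, and
$$\lim_NE\|G-G'-\Theta\|\le C\big(2^{-j}+\sqrt\delta+\sqrt{1-t}\big).$$
View $\Theta$ as an $N\times N^{p-1}$ matrix $\Theta_s$, by singling out position $s$. Since $\Pi_j\Theta=0$, we have $\Theta_s\xi=\Theta_s\xi^\perp$. Convexity gives
$$\Phi(G'+\Theta,W)\ge\Phi(G',W)-C\sqrt N\sum_{s,\xi}\med{|\Theta_s\xi^\perp|}_{G'} .$$
The operator $\Lambda=E(\med{\xi^\perp\otimes\xi^\perp}_{G'}\,|\,G,Y)$ depends only on $(Y_{j+1},B^\perp)$. By (\ref{xi}), its mean squared Hilbert-Schmidt norm is at most $Cq(t)$. Hence
$$E\med{|\Theta_s\xi^\perp|}_{G'}\le E\,|\Theta|\,\|\Lambda\|_{op}^{1/2}\le C\sqrt N\,q(t)^{1/4}.$$
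Letting $j\to\infty$ and then $t\to1$, we obtain
$$\lim_NN^{-1}E_\cE\Phi\ge\lim_NN^{-1}E\Phi(G_l,W)-C\sqrt\delta .$$
It remains to let $l\to\infty$ and $\delta\to0$.
\end{proof}

This allows us to count extensions. Let $\theta^+$ be a type of a configuration $X$ which refines $W'$, where $W'$ refines $W$. Its \emph{generic multiplicities} are
$$u_*=\Sigma(W';\theta^+)-\Sigma(W;\theta^+),\qquad u_*'=\Sigma(\theta^+)-\Sigma(W';\theta^+).$$

\begin{lemma}\label{count}
Let $\cE$ be an ensemble of pairs $(G,W)$. Suppose that either
\begin{itemize}
\item[(a)] $\cE$ has an extension of type $\theta^+$, or
\item[(b)] $\cE$ has the type $\theta$ induced by $\theta^+$, and $\Sigma(W;\theta^+)=\Sigma(\theta)$.
\end{itemize}
Then, for every $0<\mu\le1$, there are successive extensions of $\cE$ to $W'$ and to $X$, the second of type $\theta^+$, whose multiplicities satisfy $u+\mu u'\ge u_*+\mu u_*'$.
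\end{lemma}

\begin{proof}
Take the refinements $X_j$ and the measures $\nu_j$ of Lemma \ref{tower} for $\theta^+$. Fix $j$ and $\delta>0$. By the last assertion of that lemma, $\nu_j$ has a neighborhood $\mathcal O$ such that each $X$ has at most $e^{\delta N}$ refinements with profile in $\mathcal O$.

In (\ref{Phi}), let the inner sum run over the alphabet of $X_j$. Let $-U/N$ be a sum of squares which vanishes at the profile $\nu_j$, and which is so large outside $\mathcal O$ that these terms contribute at most $e^{-N}$ to $e^\Phi$.

On a maximal ensemble of type $\theta^+$ with fibers of constant order, $\Phi/N\ge u_*+\mu u_*'-o(1)$. So $V(\Phi,\theta^+)\ge u_*+\mu u_*'$. In case (b) the projection of this ensemble is maximal, and the same bound holds for $V(\Phi,\theta)$.

Apply Lemma \ref{min} to the given extension in case (a), and to $\cE$ in case (b). Since $\Phi/N$ is bounded, $\Phi/N\ge u_*+\mu u'_*-\delta$ on a subensemble of $\cE$. At the cost of a further $\delta$, we may count the configurations $X$ which have a refinement with profile in $\mathcal O$, instead of the refinements themselves.

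Now let $j\to\infty$, $\delta\to0$ and $\mathcal O$ shrink, slowly with $N$. The counted configurations have type $\theta^+$ by Lemma \ref{tower}. The pigeonhole principle makes the fibers of constant order.
\end{proof}

In case (a), the choice $\mu=1$ gives an extension $\cF$ of $\cE$, of type $\theta^+$, with
\begin{equation}\label{star}
0\le D(\cF)\le\Sigma(W;\theta^+)-|\cE| .
\end{equation}

\subsection{Existence of the limit}

An ensemble $\cE$ with a type is \emph{$\eta$-closed} if $D(\cF)\ge D(\cE)-\eta$ for every extension $\cF$ with a type. Maximal ensembles are $0$-closed, and closedness passes to subensembles. For $\eta>0$, every ensemble has an $\eta$-closed extension: take one whose defect is within $\eta$ of the infimum.

In the next lemma, $Y$ may be any refinement of the argument of $\Psi$.

\begin{lemma}\label{closed}
For every $\Psi$ there is a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, with the following property. If $\cE$ is $\eta$-closed of type $\theta$, and $\Psi/N\to\psi$ on $\cE$, then $|\psi-V(\Psi,\theta)|\le\omega(\eta)$. Moreover, in rule (iii) with $m>0$,
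\begin{equation}\label{var}
V(\Psi,\theta)=\sup_{\theta^+}\Big\{V(\Psi',\theta^+)+\frac{\Sigma((Y,x);\theta^+)-\Sigma(\theta)}m\Big\}.
\end{equation}
The supremum is over the types $\theta^+$ of refinements of $(Y,x)$ which induce $\theta$ and satisfy $\Sigma(Y;\theta^+)=\Sigma(\theta)$.
\end{lemma}

\begin{proof}
We use induction on $\Psi$. In rule (i), the type determines the limit. In rule (ii), pass to a subensemble on which all the $\Psi_k/N$ converge. In rule (iii), a change of sign allows us to assume $0<m\le\infty$. Put $W=Y$ and $W'=(Y,x)$, and let $\omega'$ be the function attached to $\Psi'$.

\emph{Upper bound.} By the pigeonhole principle, $\cE$ has an extension $\cE'$ to $W'$, of some multiplicity $u$, on which $\Psi'/N\to a$, with $\psi=a+u/m$. Take an $\eta'$-closed extension of $\cE'$, and let $\theta^+$ be its type. Then $V(\Psi',\theta^+)\ge a-\omega'(\eta')$.

Apply (\ref{star}) to $\cE$ and to $\cE'$. Both resulting ensembles extend $\cE$, so their defects are at least $D(\cE)-\eta$. This gives
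$$\Sigma(Y;\theta^+)\ge\Sigma(\theta)-\eta,\qquad\Sigma(W';\theta^+)\ge\Sigma(\theta)+u-\eta .$$
Since $\Sigma(Y;\theta^+)\le\Sigma(\theta)$, we have $u_*\ge u-\eta$.

Now take a maximal ensemble of type $\theta^+$, with fibers of constant order, on which $\Psi'/N$ converges. On its projection to $Y$ we have $\Psi/N\ge V(\Psi',\theta^+)+u_*/m-o(1)$. This projection has defect at most $\eta$. By (\ref{stab}), and letting $\eta'\to0$,
$$\psi\le V(\Psi,\theta)+\eta/m+L\sqrt{2\eta}.$$
When $\cE$ is maximal, $\eta=0$ and $\theta^+$ is admissible in (\ref{var}), which proves the inequality $\le$ there. The projection argument, applied to any admissible $\theta^+$, proves $\ge$.

\emph{Lower bound.} Let $0<\eta\le1/4$, and let $\theta^+$ be admissible in (\ref{var}). Lemma \ref{count}(b), with $\mu=1-\sqrt\eta$, gives an extension $\cF$ of type $\theta^+$. Put $e=u+u'-u_*-u_*'$. Then $D(\cF)=D(\cE)-e$, so $e\le\eta$. The conclusion of Lemma \ref{count} reads
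$$\mu e+(1-\mu)(u-u_*)\ge0 .$$
Since $u\le\ln|\mathcal B|$, we obtain $u\ge u_*-\sqrt\eta$ and $e\ge-2\sqrt\eta\ln|\mathcal B|$.

Every extension of $\cF$ extends $\cE$. So $\cF$ is $\eta''$-closed, with $\eta''=\eta+2\sqrt\eta\ln|\mathcal B|$. The induction hypothesis, applied to a subensemble of $\cF$, gives
$$\psi\ge V(\Psi',\theta^+)-\omega'(\eta'')+(u_*-\sqrt\eta)/m .$$
We conclude by taking the supremum over $\theta^+$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{main}
Let $\Psi$ be a nested free energy as in Section 2, and let $G$ be standard Gaussian. Let $Y$ be absent, or deterministic with converging frequencies. Then $N^{-1}\Psi(G,Y)$ converges to a constant as $N\to\infty$, in mean and almost surely.
\end{theorem}

\begin{proof}
By Lemma \ref{size}, formula (\ref{var}) and induction, $V(\Psi,\theta)$ does not depend on $\cU$.

The pairs $(G,Y)$ with the given frequencies and bounded norm form an ensemble of size $\mathsf h(Y)$. Let $\theta$ be the type of a subensemble, for one choice of $\cU$. Then $\Sigma(\theta)=\mathsf h(Y)$, and by Lemma \ref{size} this holds for every $\cU$. So, for every $\cU$, we have $\Psi/N\to V(\Psi,\theta)$ on an event of probability $e^{-o(N)}$.

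By (\ref{lip}), Gaussian concentration gives
\begin{equation}\label{conc}
\gamma(|\Psi-E\Psi|\ge uN)\le2e^{-Nu^2/2L^2}.
\end{equation}
Hence $E\Psi/N\to V(\Psi,\theta)$ along every ultrafilter, and so along $\cN$. The bound (\ref{ham}) extends this to all sizes. Almost sure convergence follows from (\ref{conc}) and the Borel-Cantelli lemma.
\end{proof}

\section{Energy barriers and other distributions of the couplings}

\subsection{The highest energy barrier}

Consider the Hamiltonian (\ref{H}). For $\ell\ge N$, let $S_\ell(x,y)$ be the minimum, over the paths of at most $\ell$ single spin flips from $x$ to $y$, of the maximum of $H$ along the path. The highest barrier is
$$\Gamma_N(\ell)=\max_{x,y}\big\{S_\ell(x,y)-\max(H(x),H(y))\big\}.$$
For $\ell=\infty$, this constant governs the relaxation time of the Metropolis dynamics as the temperature tends to zero \cite{HS}. When $\ell/N\to\infty$, an unbounded number of configurations is needed to describe a path, so Theorem \ref{main} does not apply directly.

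\begin{theorem}\label{barrier}
Let $p$ be even, let $h\in\R$, and let $G$ be standard Gaussian. There is a constant $\Gamma(p,h)$ such that $\Gamma_N(\ell_N)/N\to\Gamma(p,h)$, in mean and almost surely, for every sequence with $\ell_N/N\to\infty$ and $\ell_N=o(N^{3/2}/\sqrt{\ln N})$.
\end{theorem}

\begin{proof}
For $\Lambda>0$ and chains $x=z_0,z_1,\dots,z_r=y$, let
$$S^r(x,y)=\min_{z_1,\dots,z_{r-1}}\ \max_{0\le k\le r}\big\{H(z_k)+\Lambda\,d(z_{k-1},z_k)\big\},$$
where $d$ is the Hamming distance and $z_{-1}=x$. Put $\Psi_r=S^r-\max(H(x),H(y))$. This is a nested free energy. It decreases in $r$, and it satisfies (\ref{lip}) and (\ref{ham}) uniformly in $r$. By Theorem \ref{main}, we can define
$$g_\Lambda=\inf_r\lim_{N\to\infty}N^{-1}E\max_{x,y}\Psi_r,\qquad\Gamma(p,h)=\sup_\Lambda g_\Lambda .$$

When $\|G\|_*$ is bounded, $|H(z)-H(z')|\le C\sqrt{Nd(z,z')}$. Filling in a chain, or sampling a path, therefore gives
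$$S_{rN}\le S^r+CN/\Lambda,\qquad S^r\le S_\ell+\Lambda\lceil\ell/r\rceil .$$
The first inequality shows that $\limsup E\Gamma_N(\ell_N)/N\le\Gamma(p,h)$. Choose $r_N$ with $\ell_N/N\ll r_N$ and $r_N^2\ln N=o(N)$. By the second inequality and by concentration, it remains to prove that, for fixed $\Lambda$,
\begin{equation}\label{goal}
\liminf_{N\to\infty}N^{-1}E\max_{x,y}\Psi_{r_N}\ge g_\Lambda .
\end{equation}
As before, we may work along an ultrafilter on $\cN$.

\emph{Reduction to a reference model.} By a diagonal choice, the ensemble of all tensors of bounded norm has an extension $\cE$ to $Y=(x,y)$, of some type $\theta$, on which $\lim_N\Psi_r/N\ge g_\Lambda$ for every fixed $r$.

The function $-\Psi_r$ is a single maximum of a quantity whose limit is determined by the type. By Lemma \ref{count}(b), every type admissible in (\ref{var}) is realized over $\cE$. Hence $V(\Psi_r,\theta)\ge g_\Lambda$ for all $r$.

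By (\ref{star}), with $W$ trivial, a maximal ensemble of type $\theta$ projects onto a set of tensors of probability $e^{-o(N)}$. By concentration, it is enough to prove that $\lim_NN^{-1}E\Psi_{r_N}\ge g_\Lambda$ on this ensemble. The ensemble is approximated by the reference models $\hat G_j$, uniformly in $r$. In these models $H(x)/N$ and $H(y)/N$ are constants. Let $s_N(r)$ be the mean of $S^r(x,y)/N$ in a fixed reference model. We only have to show that
\begin{equation}\label{sub}
\limsup_{N\to\infty}s_N(r_n)\le s_n(r_n)+\epsilon_n,\qquad\epsilon_n\to0 .
\end{equation}

\emph{Splitting into subsystems.} The \emph{pattern} of a chain is the list of the scalar products of the $z_k$ with each other and with the indicators of $X$. At size $n$ there are $e^{o(n)}$ patterns of chains with $r_n$ steps. By Gaussian concentration, we can restrict the minimum to one deterministic pattern, at a mean cost $o(n)$.

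In the system of size $N=kn$, consider the concatenations of $k$ chains with this pattern. The Hamming distances and the deterministic part of $H$ are additive over the blocks. The Gaussian part of $H$ has covariance
$$\frac N2\big(q^p-\bar q^{\,p}-p\,\bar q^{\,p-1}(q-\bar q)\big),\qquad q=\frac{z\cdot z'}N,\quad\bar q=\frac{Pz\cdot Pz'}N .$$
For given positions in the two chains, $\bar q$ is fixed by the pattern, and $q$ is the average of the block overlaps. Since $p$ is even, the covariance is convex in $q$. As in \cite{GT}, it is therefore at most the covariance of the sum of $k$ independent subsystems. Equality holds for two points of the same chain.

Gordon's inequality \cite{G} now applies, in the following form. Suppose that two Gaussian arrays have the same means and the same covariances within each row, and that the first has smaller covariances between different rows. Then the minimum over the rows of the row maximum has a smaller mean for the first array. Here the rows are the chains. For the independent subsystems, the minimax is at most the sum of the $k$ minimaxes. Hence $s_{kn}(r_n)\le s_n(r_n)+\epsilon_n$ for all $k$. Adding fewer than $n$ sites has a vanishing effect as $k\to\infty$. This proves (\ref{sub}), and with it (\ref{goal}).
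\end{proof}

\subsection{Non-Gaussian couplings}

Theorem \ref{main} remains true, with the same limit and with convergence in $L^1$, if the entries of $G$ are i.i.d. with mean zero, variance one and a finite absolute third moment.

Indeed, at the price of a uniform error $\delta N$, we can take all the parameters $m$ finite, and all the functions $\phi,f$ smooth with bounded derivatives. By induction, the $k$-th derivative of $\Psi$ with respect to one entry is then $O(N^{-k(p-1)/2})$, for $1\le k\le3$. Replacing the $N^p$ entries one at a time, as in \cite{C2}, changes $E\Psi$ by $O(N^{(3-p)/2})=o(N)$. We apply this to the nested free energy $|\Psi-NV|$, where $V$ is the Gaussian limit.

\section{Conclusions and outlook}

For finitely valued spins and Gaussian interactions of bounded order, the thermodynamic limit exists for any fixed number of nested optimizations and thermal sums. The splitting into independent subsystems is still the source of the convergence. It is applied to the couplings as seen from a configuration, rather than to the original system.

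Two questions remain open. The recursion (\ref{var}) characterizes the limit, but it is not an explicit formula of Parisi type. Also, Theorem \ref{barrier} gives only $\limsup\Gamma_N(\infty)/N\le\Gamma(p,h)$ for unrestricted paths. The restriction on the length enters at one point, the count of the patterns. Removing it would give the infinite volume limit of the constant which governs relaxation at zero temperature.

\end{document}
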